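# On quasi sure Lyapunov exponents for linear stochastic differential equations driven by G-Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the linear equation $dX=AX\,dt+CX\,dB$ in $\mathbb R^d$ has a Lyapunov exponent quasi surely (q.s.). Here $A,C$ are constant matrices and $B$ is a scalar G-Brownian motion with $0<\underline\sigma<\bar\sigma$. For an irreducible pair $(A,C)$, this happens if and only if, in some inner product, $A$ is a scalar plus a skew-symmetric matrix and $C$ is either zero or a multiple of an isometry turning every vector by $45^\circ$. For every other irreducible pair, an interval of damping rates separates quasi sure exponential stability from quasi sure exponential instability. For arbitrary pairs, we give necessary and sufficient conditions for the top exponent, and for the whole Lyapunov spectrum, to exist q.s. Examples close the paper.

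## §1 Introduction

The long-time behaviour of a linear Itô equation is described by its Lyapunov exponents. They exist as almost sure limits by the theorems of Furstenberg–Kesten and Oseledets (see Arnold [1]), and the largest one gives a sharp threshold between decay and growth. This theory presumes that the intensity of the noise is known. If the intensity is only known to lie in an interval $[\underline\sigma,\bar\sigma]$, the noise is modelled by Peng's G-Brownian motion [17], and a conclusion holds quasi surely when it holds in every volatility scenario.

Fei and Fei [6] studied scalar equations $dX=f\,dt+g\,dB$, with one G-Brownian motion and no $d\langle B\rangle$ term. Their Theorem 3.4 bounds $\limsup t^{-1}\log|X(t)|$ from above using $\underline\sigma$. Their Theorem 3.8 bounds the $\liminf$ from below using $\bar\sigma$. Lyapunov criteria for systems were developed by Li, Lin and Lin [16] and by Peng, Zhou, Lin and Mao [18], among others. These criteria give one-sided estimates, which suggests a question:

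*When can the upper and lower bounds meet, so that the growth rate is unaffected by the ambiguity?*

For the scalar equation $dX=aX\,dt+cX\,dB$, the possible rates fill the interval $[a-\bar\sigma^2c^2/2,\ a-\underline\sigma^2c^2/2]$, so the bounds meet only if $c=0$. In higher dimensions noise can both stabilize and destabilize, and the two effects may cancel. For example, the complex equation $dZ=(1+i)Z\,dB$ gives $|Z(t)|=|Z(0)|e^{B_t}$. We prove that, for irreducible linear systems with constant coefficients and nonzero scalar noise, this $45^\circ$ mechanism is the only way to obtain cancellation in all scenarios (Theorem 3.6). Theorems 3.8 and 3.9 then treat the fundamental matrix of an arbitrary pair $(A,C)$. No controllability or nondegeneracy assumption is placed on $C$.

The closest results we know concern switched ordinary differential equations. Protasov and Voynov [19] proved that an irreducible semigroup of invertible matrices with constant spectral radius is conjugate to an orthogonal one. They used this to describe systems whose growth rate is independent of the switching law. Chitour, Mazanti, Monmarché and Sigalotti [3] reached a similar conclusion when a Markov switching law attains the worst deterministic rate. Both arguments use extremal norms and an identity valid for every matrix product. In our problem the scenario chooses only the variance of the noise, so the hypothesis yields only an identity between expectations.

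In another direction, Feng, Huang, Liu and Zhao [7] proved Furstenberg–Kesten and Oseledets theorems for invariant continuous upper probabilities. The G-capacity is not continuous, and our results determine when the limits in those theorems exist for the equation above. We have not found this question addressed in the literature.

The proof starts from the logarithmic potential of a stationary measure, a Lyapunov function borrowed from random matrix products (see Benoist and Quint [2]). A feedback argument shows that, if the growth rate is unambiguous, this function solves an overdetermined differential system on an open subset of a Lie group. The main work is to show that its derivatives then span a finite-dimensional space. For this we use a theorem of Fernando and Kac, and the motion of polynomial roots under the heat flow. Furstenberg's theorem finishes the argument.

Section 2 fixes the setting and proves the auxiliary lemmas. Section 3 contains the theorems and examples, and Section 4 concludes.

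## §2 Preliminaries

Throughout, $0<\underline\sigma<\bar\sigma<\infty$, and $B$ is the canonical process on the space of continuous real paths starting at $0$.

**Definition 2.1** A *scenario* is a probability measure under which $B$ is a martingale with $d\langle B\rangle_t=v_t\,dt$ and $\underline\sigma^2\le v_t\le\bar\sigma^2$. Let $\mathcal P$ be the set of scenarios and $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$. A property holds *quasi surely* if it holds $P$-a.s. for each $P\in\mathcal P$.

The family $\mathcal P$ represents the G-expectation [4, 5]. For real $d\times d$ matrices $A,C$, consider
$$dX(t)=AX(t)\,dt+CX(t)\,dB_t,\qquad X(0)=x_0\in\mathbb R^d. \tag{2.1}$$
Write $X(t)=\Phi_tx_0$, where $\Phi_t$ is the fundamental matrix, and put
$$D=C^2,\qquad N(g)=\log\max(\|g\|,\|g^{-1}\|).$$
The function $N$ is nonnegative, and $N(gh)\le N(g)+N(h)$. The letter $K$ denotes constants that may change from line to line. We often use the martingale strong law: a martingale whose increments are bounded in $L^2$ is a.s. $o(k)$ at step $k$.

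**Lemma 2.2** *For all $P\in\mathcal P$ and $s,t\ge0$,*
$$E_P\Big[\sup_{0\le u\le t}N(\Phi_{s+u}\Phi_s^{-1})^2\Big]\le K(1+t)^2. \tag{2.2}$$
*Quasi surely, $N(\Phi_t)=O(t)$ and $\sup_{0\le u\le1}N(\Phi_{k+u}\Phi_k^{-1})=o(k)$. The upper and lower limits of $t^{-1}\log\|\Phi_t\|$, and of $t^{-1}\log|X(t)|$ for $x_0\ne0$, may be computed along any random sequence $T_k\uparrow\infty$ with $T_{k+1}/T_k\to1$.*

**Proof** By Itô's formula, $\log|\Phi_tx|$ and $\log\det\Phi_t$ are Itô processes whose coefficients are bounded uniformly in $x\ne0$ and $P$. Also $\|g^{-1}\|\le\|g\|^{d-1}/|\det g|$. Doob's inequality gives (2.2), and the Borel–Cantelli lemma gives the $o(k)$ estimate.

The martingale parts of these processes are $o(t)$. Hence $N(\Phi_t)=O(t)$, and
$$\big|\log|\Phi_tx|-\log|\Phi_sx|\big|\le K(t-s)+o(t)$$
uniformly in $s\le t$. Applying this to $x_0$ and to a basis proves the last assertion. $\Box$

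The next estimate does not depend on the coefficients of the polynomial.

**Lemma 2.3** *Let $0\le\psi\in C_c^\infty(\mathbb R)$. Let $p(s,\tau)$ be a complex polynomial, of degree $n$ in $s$, whose leading coefficient in $s$ is a nonzero constant. If $p_\tau=ap_{ss}+bp_s$ with $a\ge0$ and $b\in\mathbb C$, then*
$$\int\psi(s)\log\left|\frac{p(s,\tau)}{p(s,0)}\right|ds\ge-K(a+|b|)\tau\qquad(\tau\ge0),$$
*where $K$ depends only on $n$ and $\psi$.*

**Proof** For $\operatorname{Im}z>0$ we have $(s-z)^{-1}=i\int_0^\infty e^{-i\xi(s-z)}d\xi$. So, for $z,z'$ in the upper half-plane, the integrals
$$\int\frac{\psi(s)\,ds}{s-z},\qquad\int\frac{\psi(s)\,ds}{(s-z)(s-z')}$$
have modulus at most $K_\psi=\int_0^\infty(1+\xi)|\hat\psi(\xi)|\,d\xi$. By conjugation the same holds in the lower half-plane. For $z,z'$ in the upper half-plane we also have
$$\operatorname{Re}\frac1{(s-z)(s-\overline{z'})}-\operatorname{Re}\frac1{(s-z)(s-z')}=2\operatorname{Im}\frac1{s-z}\operatorname{Im}\frac1{s-z'}\ge0.$$
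Thus the second integral has real part at least $-K_\psi$ for all nonreal $z,z'$.

The function $\tau\mapsto\int\psi\log|p|\,ds$ is continuous. When all roots $z_j$ of $p(\cdot,\tau)$ are nonreal, its derivative is
$$\operatorname{Re}\int\psi\Big(\sum_{j\ne l}\frac a{(s-z_j)(s-z_l)}+\sum_j\frac b{s-z_j}\Big)ds\ge-n^2K_\psi(a+|b|).$$
This proves the lemma if real roots occur for only finitely many $\tau$.

In general, replace $p$ by $p(s+i\eta,\tau)$. The set of $\tau$ for which this polynomial has a real root is semialgebraic. For almost every $\eta$ it is null by Fubini's theorem, hence finite. Let $\eta\to0$ through such values. $\Box$

The pair $(A,C)$ is *irreducible* if its only common invariant subspaces are $0$ and $\mathbb R^d$. For such a pair we make the following conventions.

If some real matrix with square $-I$ commutes with $A$ and $C$, we fix one, regard $\mathbb R^d$ as a complex vector space, and put $\mathbb K=\mathbb C$. The complexification $\mathbb C^d$ is then the sum of this irreducible complex representation and its conjugate. Otherwise we put $\mathbb K=\mathbb R$, and $\mathbb C^d$ is itself irreducible.

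Let $\mathfrak g$ be the real Lie algebra generated by $A,C,D$. It acts faithfully and irreducibly, so
$$\mathfrak g=\mathfrak s\oplus\mathfrak z,$$
where $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple and $\mathfrak z$ is the centre. By Schur's lemma, $\mathfrak z\subset\mathbb KI$.

In a $\mathfrak g$-module, $\hat Y$ denotes the action of $Y$. Note that $\hat C^2$ and $\hat D$ are in general unrelated. A vector is *$Y$-finite* if a nonzero polynomial in $\hat Y$ kills it. These vectors form a submodule, because $\operatorname{ad}Y$ acts on a finite-dimensional space. We say that $Y$ acts *locally finitely* if all vectors are $Y$-finite.

We quote two results.

**Proposition 2.4** (i) (Fernando [8], Kac [13]) *In a finitely generated module over a finite-dimensional complex Lie algebra, the elements that act locally finitely form a Lie subalgebra.*

(ii) (Furstenberg [9, Theorem 8.6]) *Let $g_1,g_2,\dots$ be i.i.d. in $SL_d(\mathbb R)$ with $E\log\|g_1\|<\infty$. Suppose that the closed group generated by the support of their law is noncompact, and that all its subgroups of finite index are irreducible. Then, for every $x\neq0$, $k^{-1}\log|g_k\cdots g_1x|$ converges a.s. to a positive constant.*

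The following lemma is the algebraic core of the paper.

**Lemma 2.5** *Let $(A,C)$ be irreducible, and suppose that the $\mathbb K$-linear map $C$ has at least two distinct complex eigenvalues. Let $M$ be a complex $\mathfrak g$-module generated by a vector $f$ with*
$$\hat Af=0,\qquad(\hat C^2+\hat D)f=0,\qquad\hat Zf=0\quad(Z\in\mathfrak z).$$
*Then $M$ is finite-dimensional.*

**Proof** It suffices to show that $f$ is $C$-finite. Indeed, $f$ is then $D$-finite, since $\hat D^kf=(-\hat C^2)^kf$, and it is clearly $A$-finite. By Proposition 2.4(i), all of $\mathfrak g_{\mathbb C}$ acts locally finitely. The Poincaré–Birkhoff–Witt theorem then gives $\dim M<\infty$.

We therefore divide $M$ by its submodule of $C$-finite vectors. So we assume that $M$ has no nonzero $C$-finite vector, and we must prove that $M=0$.

Write $\mathfrak g_{\mathbb C}=\bigoplus_\omega\mathfrak g_\omega$ for the joint generalized eigenspace decomposition of the commuting maps $\operatorname{ad}C$ and $\operatorname{ad}D$, and write $A=\sum_\omega A_\omega$. Each weight has the form
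$$\omega=(\alpha,\beta)=(\zeta-\zeta',\ \zeta^2-\zeta'^2),$$
where $\zeta,\zeta'$ are eigenvalues of $C$ on $\mathbb C^d$. If $\omega\ne0$, then $\alpha\ne0$ and $\omega$ determines $(\zeta,\zeta')$. In that case the elements of $\mathfrak g_\omega$ map the generalized $\zeta'$-eigenspace into the generalized $\zeta$-eigenspace and kill the other generalized eigenspaces. Hence $\mathfrak g_\omega$ is abelian.

*Step 1: $\hat A_\omega f=0$ for every $\omega$.* Let $\mathbb C[z,w]$ act on $M$ through $(\hat C,\hat D)$, and put
$$p_\omega=(z-\alpha)^2+w-\beta.$$
On $\mathfrak g_\omega$, the maps $n_1=\operatorname{ad}C-\alpha$ and $n_2=\operatorname{ad}D-\beta$ commute and are nilpotent. The action map $\mathfrak g_\omega\otimes\mathbb C[z,w]f\to M$ intertwines the nilpotent operator
$$(n_1^2+n_2)\otimes1+2n_1\otimes\hat C$$
with $p_\omega$. Thus a power of $p_\omega$ kills $\hat A_\omega f$.

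Since $\hat A_\omega f=-\sum_{\omega'\ne\omega}\hat A_{\omega'}f$, a power of $\prod_{\omega'\ne\omega}p_{\omega'}$ kills this vector too. So does a power of $\prod_{\omega'\ne\omega}(p_{\omega'}-p_\omega)$, which is a nonzero polynomial in $z$ alone. Hence $\hat A_\omega f$ is $C$-finite, and it vanishes.

*Step 2: invariant subspaces of $\mathfrak g_\omega$.* Fix $\omega\ne0$. The symmetric algebra of $\mathfrak g_\omega$ acts on $M$. Let $\mathfrak a$ be the ideal annihilating $f$, and put $\mathfrak n_\omega=\mathfrak g_\omega\cap\sqrt{\mathfrak a}$. This subspace contains $A_\omega$, and its elements act locally finitely. We claim that it is invariant under $\operatorname{ad}C$, $\operatorname{ad}D$ and $\operatorname{ad}A_0$.

Extend $\partial=\operatorname{ad}C$ and $\partial'=\operatorname{ad}D$ to derivations of the symmetric algebra. For $p\in\mathfrak a$, commuting $p$ to the right in $p(\hat C^2+\hat D)f=0$ gives
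$$-2\hat C(\partial p)f+(\partial^2p-\partial'p)f=0.$$
Therefore
$$p,\ \partial p\in\mathfrak a\quad\Longrightarrow\quad\partial^2p-\partial'p\in\mathfrak a. \tag{2.3}$$

Let $Y\in\mathfrak n_\omega$ and $Y_1=\partial Y$. Suppose that $Y^kY_1^j\in\mathfrak a$ with $k\ge1$, and take $p=Y^{k+1}Y_1^{j+2}$. Then $p,\partial p,\partial'p\in\mathfrak a$, while
$$\partial^2p\equiv k(k+1)Y^{k-1}Y_1^{j+4}\pmod{\mathfrak a}.$$
By (2.3), $Y^{k-1}Y_1^{j+4}\in\mathfrak a$. Starting from $Y^k\in\mathfrak a$ and iterating, we reach $Y_1^{4k}\in\mathfrak a$. So $\partial\mathfrak n_\omega\subset\mathfrak n_\omega$.

Now choose $k$ so large that all products of $k$ elements of $\mathfrak n_\omega$ lie in $\mathfrak a$. Then $p=Y^k$ satisfies $\partial^ip\in\mathfrak a$ for all $i\ge0$. By (2.3) and $\partial\partial'=\partial'\partial$, this property passes from $p$ to $\partial'p$. Hence $(\partial')^k(Y^k)\in\mathfrak a$. This element equals $k!(\partial'Y)^k$ plus a multiple of $Y$, so $\partial'Y\in\sqrt{\mathfrak a}$.

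Finally, the derivation $\operatorname{ad}A_0$ preserves $\mathfrak a$, because $\hat A_0f=0$. Applying it $k$ times to $Y^k$ gives $[A_0,Y]\in\sqrt{\mathfrak a}$ in the same way. The claim follows.

*Step 3: the subspaces $\mathfrak n_\omega$, $\omega\ne0$, generate $\mathfrak s_{\mathbb C}$.* Let $\mathfrak i$ be the Lie algebra they generate. It contains $A-A_0$ and is normalized by $A_0,C,D$, so it is an ideal of $\mathfrak g_{\mathbb C}$. It lies in $\mathfrak s_{\mathbb C}$, because $\operatorname{ad}C$ is invertible on each $\mathfrak g_\omega$ with $\omega\ne0$. Write $\mathfrak g_{\mathbb C}=\mathfrak i\oplus\mathfrak j$ with $\mathfrak j$ the complementary ideal.

An irreducible constituent $E$ of $\mathbb C^d$ has the form $E'\otimes E''$, where $\mathfrak i$ acts on $E'$ and $\mathfrak j$ acts on $E''$. On $E$ we have
$$C=C'\otimes1+1\otimes C'',\qquad D=D'\otimes1+1\otimes D''.$$
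Project the identity $D=C^2$ to $(\operatorname{End}E'/\mathbb CI)\otimes(\operatorname{End}E''/\mathbb CI)$. The image of $C'\otimes C''$ must vanish, so $C'$ or $C''$ is scalar.

If $C'$ were scalar, then $C$ would commute on $E$ with every $A_\omega$, $\omega\ne0$, and so these would vanish on $E$. Then $A$ would preserve the generalized eigenspaces of $C$ in $E$. There are at least two of them, which contradicts irreducibility.

Hence $C''$ is scalar, and so is $D''$. The algebra $\mathfrak j$ is generated by the $\mathfrak j$-components of $A,C,D$, so it acts by commuting matrices on each constituent. Thus $\mathfrak j$ is abelian, and $\mathfrak i=\mathfrak s_{\mathbb C}$.

By Proposition 2.4(i), $\mathfrak g_{\mathbb C}=\mathfrak i\oplus\mathfrak z_{\mathbb C}$ acts locally finitely. In particular $C$ does, so $M=0$. $\Box$

## §3 Quasi sure Lyapunov exponents for linear G-SDEs

**Definition 3.1** The pair $(A,C)$ is *neutral with rate $\lambda$* if there are $c\in\mathbb R$ and an inner product on $\mathbb R^d$, with adjoint $*$, such that
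$$A+A^*=2\lambda I,\qquad C+C^*=2cI,\qquad C^*C=2c^2I.$$

The conditions on $C$ say that $C=0$, or $C=c(I+J)$ with $J^*=-J$ and $J^2=-I$. The isometry $(I+J)/\sqrt2$ turns every vector by $45^\circ$.

**Proposition 3.2** *If $(A,C)$ is neutral with rate $\lambda$, then in the corresponding norm*
$$|X(t)|=|x_0|\,e^{\lambda t+cB_t}\quad\text{q.s.}$$
*In particular, $t^{-1}\log|X(t)|\to\lambda$ q.s. for every $x_0\ne0$.*

**Proof** Itô's formula gives
$$d|X|^2=|X|^2\big(2\lambda\,dt+2c\,dB+2c^2d\langle B\rangle\big).$$
Hence $d\log|X|^2=2\lambda\,dt+2c\,dB$. Also $B_t/t\to0$ q.s. $\Box$

For the converse we work at first under the hypothesis

(H) The pair $(A,C)$ is irreducible and different from $(0,0)$.

Let $\Phi_t^v$ be the fundamental matrix when $B=\sqrt v\,W$ for a standard Brownian motion $W$. In Stratonovich form,
$$d\Phi_t^v=(A-vD/2)\Phi_t^v\,dt+\sqrt v\,C\Phi_t^v\circ dW_t. \tag{3.1}$$
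Let $\kappa$ be the law of an independent pair $(v,t)$, where $v$ is uniform on $\{\underline\sigma^2,\bar\sigma^2\}$ and $t$ is exponential with mean $1$. Let $\mu$ be the law of $\Phi_t^v$ when $(v,t)$ has law $\kappa$ and is independent of $W$. By (2.2), $\int N^2d\mu<\infty$.

**Proposition 3.3** *Let (H) hold. There is a probability measure $m$ on the $\mathbb K$-linear forms of norm one such that the integral*
$$V(x)=\int\log|\ell(x)|\,m(d\ell)$$
*converges absolutely for $x\neq0$ and defines a continuous function there. Moreover, for some $\lambda\in\mathbb R$,*
$$V(zx)=V(x)+\log|z|\quad(0\ne z\in\mathbb K),\qquad\int V(gx)\,\mu(dg)=V(x)+\lambda. \tag{3.2}$$
*In particular, $V(x)-\log|x|$ is bounded.*

**Proof** Fix $v=\bar\sigma^2$. Let $\mathcal G'$ be the connected Lie subgroup of $GL_d(\mathbb R)$ whose Lie algebra is generated by $A-vD/2$ and $C$. It acts irreducibly, since a $C$-invariant subspace is $D$-invariant.

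Let $L_v$ be the generator of (3.1). The measure $\rho=\int_0^\infty e^{-t}\operatorname{Law}(\Phi_t^v)\,dt$ solves $(1-L_v^*)\rho=\delta_I$ on $\mathcal G'$. The drift and noise fields generate the tangent space at each point, so by Hörmander's theorem [11], $\rho$ has a smooth density on $\mathcal G'\setminus\{I\}$. As $\rho\neq\delta_I$, this density is positive somewhere. Thus
$$\mu=\varepsilon\mu_0+(1-\varepsilon)\mu_1$$
with $0<\varepsilon<1$, where $\mu_1$ is a probability measure and $\mu_0$ is the uniform law on a coordinate ball of $\mathcal G'$. We may take this ball as small as we wish.

For a finite-dimensional space of real analytic functions, and a sufficiently small ball about a given point, there are $K,\gamma>0$ such that every member $h$ satisfies
$$\mu_0\big(|h|<\eta\sup\nolimits_{\rm ball}|h|\big)\le K\eta^\gamma\qquad(\eta>0);$$
see [15, Proposition 3.4]. Apply this to $h(g)=\operatorname{Re}\ell(gx)$ with $\|\ell\|=|x|=1$. By irreducibility and analyticity, none of these functions vanishes identically on the ball. By compactness their suprema are bounded below. Hence
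$$\sup_{\|\ell\|=|x|=1}\int\log^2|\ell(gx)|\,\mu_0(dg)<\infty. \tag{3.3}$$

Let $m$ be a $\mu$-stationary probability measure for the action $\ell\mapsto\ell g/\|\ell g\|$ on the compact unit sphere of forms. Iterating $m=\varepsilon\,m*\mu_0+(1-\varepsilon)\,m*\mu_1$ gives
$$m=\sum_{j\ge0}\varepsilon(1-\varepsilon)^j\,m*\mu_0*\mu_1^{*j}.$$
We have $\int N^2d\mu_1^{*j}\le Kj^2$. Together with (3.3), this yields
$$\sup_{|x|=1}\int\log^2|\ell(x)|\,m(d\ell)\le K\sum_{j\geq0}(1-\varepsilon)^j(1+j^2)<\infty.$$
So $V$ is well defined, and it is continuous by uniform integrability. Homogeneity is clear. Stationarity gives the second identity in (3.2), with $\lambda=\iint\log\|\ell g\|\,m(d\ell)\mu(dg)$. $\Box$

We measure the effect of using the variance $v$ for a time $t$ by
$$\Delta(x,v,t)=E[V(\Phi_t^vx)]-V(x)-\lambda t,\qquad r(x)=\int|\Delta(x,v,t)|\,d\kappa.$$
By (2.2), $\Delta$ is continuous in $(x,t)$ and $|\Delta|\le K(1+t)$. Thus $r$ is bounded and continuous, and it is homogeneous of degree zero. By (3.2), $\int\Delta\,d\kappa=0$ for each $x$.

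Let $\Gamma$ be the semigroup generated by the matrices
$$e^{sC}\quad(s\in\mathbb R),\qquad e^{t(A-vD/2)}\quad(t\ge0,\ v\in\{\underline\sigma^2,\bar\sigma^2\}).$$

**Proposition 3.4** *Let (H) hold, and suppose that for every $x\ne0$ there is $g\in\Gamma$ with $r(gx)>0$. Then there is $\delta>0$ such that, for each $x_0\ne0$, there are scenarios $P_+,P_-$ with*
$$\liminf_{t\to\infty}\frac1t\log|X(t)|\ge\lambda+\delta\quad P_+\text{-a.s.},\qquad\limsup_{t\to\infty}\frac1t\log|X(t)|\le\lambda-\delta\quad P_-\text{-a.s.}, \tag{3.4}$$
*and a scenario $P_0$ with*
$$\liminf_{t\to\infty}\frac1t\log|X(t)|\le\lambda-\delta<\lambda+\delta\le\limsup_{t\to\infty}\frac1t\log|X(t)|\quad P_0\text{-a.s.} \tag{3.5}$$

**Proof** For $\theta\in\{-1,0,1\}$, define a probability measure
$$d\kappa_x^\theta=\Big[1+\frac\theta4\Big(\operatorname{sgn}\Delta(x,\cdot)-\int\operatorname{sgn}\Delta(x,\cdot)\,d\kappa\Big)\Big]d\kappa.$$
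Its density lies in $[1/2,3/2]$, and $\int\Delta(x,\cdot)\,d\kappa_x^\theta=\theta r(x)/4$.

Fix a deterministic sequence $(\theta_k)$ and put $T_0=0$. At time $T_k$, draw $(v,t)$ from $\kappa_{X(T_k)}^{\theta_k}$, and let $dB=\sqrt v\,dW$ until $T_{k+1}=T_k+t$. The holding times have conditional means in $[1/2,3/2]$ and bounded second moments. So, almost surely,
$$\tfrac12\le\liminf T_k/k\le\limsup T_k/k\le\tfrac32,\qquad T_{k+1}/T_k\to1.$$
The law of $B$ is a scenario. By (2.2) and the martingale strong law,
$$\log|X(T_k)|=\lambda T_k+\frac14\sum_{j<k}\theta_j\,r(X(T_j))+o(k)\quad\text{a.s.} \tag{3.6}$$

Put $\Pi r(x)=\int r(gx)\,\mu(dg)$. By the Stroock–Varadhan support theorem [21], $\operatorname{supp}\mu$ contains $e^{t(A-vD/2)+sC}$ for $t>0$, $s\in\mathbb R$ and both values of $v$. Being closed, it contains the generators of $\Gamma$. Our assumption and the compactness of the sphere therefore give $k_0$ and $\delta_0>0$ such that $\sum_{j<k_0}\Pi^jr\ge\delta_0$ everywhere.

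Since $\kappa_x^\theta\ge\kappa/2$, any $k_0$ consecutive terms $r(X(T_j))$ have a sum whose conditional mean, given the past, is at least $2^{-k_0}\delta_0$. The strong law gives
$$\liminf_{k\to\infty}\frac1k\sum_{j<k}r(X(T_j))\ge\frac{2^{-k_0}\delta_0}{k_0}=:6\delta.$$
Taking $\theta_k\equiv\pm1$ in (3.6) and using Lemma 2.2, we obtain (3.4). For (3.5), take $\theta_k=(-1)^j$ when $j!\le k<(j+1)!$. At the end of each block, the earlier blocks contribute $o(k)$ to the sum in (3.6), because $r$ is bounded. $\Box$

Identity (3.6) uses only (H). The choice $\theta_k\equiv0$ defines a *reference scenario* $P^*$, which does not depend on $A$, $C$ or $x_0$. Under $P^*$, the matrix $\Phi_{T_k}=g_k\cdots g_1$ is a product of independent matrices of law $\mu$, and $T_k/k\to1$. Thus
$$k^{-1}\log|g_k\cdots g_1x|\to\lambda\quad\text{a.s., for each }x\ne0. \tag{3.7}$$

We now treat the case left out of Proposition 3.4.

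**Proposition 3.5** *Let (H) hold, and suppose that for some $x_*\ne0$ we have $r(gx_*)=0$ for all $g\in\Gamma$. Then $(A,C)$ is neutral with rate $\lambda$.*

**Proof** *Step 1: a differential system.* Let $\mathcal G$ be the connected Lie subgroup of $GL_d(\mathbb R)$ with Lie algebra $\mathfrak g$. Since $\underline\sigma\ne\bar\sigma$, the matrix $C$ and the two matrices $A-vD/2$ generate $\mathfrak g$. By the accessibility theorem [12], $\Gamma$ therefore has nonempty interior $O$ in $\mathcal G$. Clearly $\Gamma O\subset O$.

Put $F(g)=V(gx_*)$. The assumption gives
$$E[F(\Phi_t^vg)]=F(g)+\lambda t\qquad(g\in O,\ t>0,\ v\in\{\underline\sigma^2,\bar\sigma^2\}). \tag{3.8}$$
The formula $\hat Yh(g)=\frac d{dt}h(e^{-tY}g)|_{t=0}$ makes the complex distributions on $O$ a $\mathfrak g$-module. In this notation,
$$L_v=-\hat A+\tfrac v2(\hat C^2+\hat D).$$

For $\varphi\in C_c^\infty(O)$, put $F_\varphi(h)=\int F(hg)\varphi(g)\,dg$, using left Haar measure. This function is smooth and bounded by $K(1+N(h))$. By (3.8),
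$$E[F_\varphi(\Phi_t^v)]=F_\varphi(I)+\lambda t\int\varphi.$$
The process $\Phi^v$ leaves a fixed neighbourhood of $I$ before time $t$ with probability $o(t^2)$. By (2.2) and the Cauchy–Schwarz inequality, we may therefore localize and differentiate at $t=0$. This gives $L_vF=\lambda$ as distributions on $O$. Using both values of $v$, and then the homogeneity in (3.2), we obtain
$$\hat AF=-\lambda,\qquad(\hat C^2+\hat D)F=0,\qquad\hat ZF=-\frac{\operatorname{tr}Z}d\quad(Z\in\mathfrak z) \tag{3.9}$$
on $O$. All traces are taken over $\mathbb R$.

*Step 2: if $C=\zeta I+C_0$ with $\zeta\in\mathbb K$ and $C_0$ nilpotent, then $C_0=0$.* Suppose that $C_0\ne0$. By analyticity and irreducibility, $Ox_*$ spans $\mathbb R^d$. Choose $g_0\in O$ such that $x=g_0x_*$ satisfies $C_0x\ne0$, and let $n\ge1$ be maximal with $C_0^nx\ne0$.

Choose $\tau_0>0$ such that $e^{\tau D}g_0\in O$ for $|\tau|\le2\tau_0$. Then $e^{sC+\tau D}g_0\in O$ for all real $s$. The function $w(s,\tau)=F(e^{sC+\tau D}g_0)$ solves $w_\tau=w_{ss}$ in the strip $|\tau|<2\tau_0$. Indeed, the weak form of this equation, for a fixed test function, depends continuously on the base point $g_0$. By (3.9) it vanishes as a distribution in the base point, hence pointwise.

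Put
$$y(s,\tau)=e^{(s+2\zeta\tau)C_0+\tau C_0^2}x,\qquad u(s,\tau)=V(y(s,\tau)).$$
Then $y$ is a polynomial, $y_\tau=y_{ss}+2\zeta y_s$, and $e^{sC+\tau D}x=e^{\zeta s+\zeta^2\tau}y$. By the homogeneity and continuity of $V$,
$$u_\tau=u_{ss}-\operatorname{Re}(\zeta^2),\qquad u(s,\tau)=n\log|s|+V(C_0^nx/n!)+o(1) \tag{3.10}$$
as $|s|\to\infty$, uniformly for $0\le\tau\le\tau_0$.

Fix $0\le\psi\in C_c^\infty(1,2)$ with $\int\psi=1$. For real $R\ne0$, set
$$\Psi_R(\ell)=\int\psi(s)\log\left|\frac{\ell(y(Rs,\tau_0))}{\ell(y(Rs,0))}\right|ds.$$
The expansion in (3.10) shows that $\int\Psi_R\,dm\to0$ as $|R|\to\infty$. The equation in (3.10) gives
$$\int\Psi_R\,dm=R^{-2}\int_0^{\tau_0}\!\!\int\psi''(s)\,u(Rs,\tau)\,ds\,d\tau-\tau_0\operatorname{Re}(\zeta^2).$$
Since $\int\psi''=0$, we conclude that
$$\operatorname{Re}(\zeta^2)=0,\qquad R^2\int\Psi_R\,dm\longrightarrow-n\tau_0\int\frac{\psi(s)}{s^2}\,ds<0. \tag{3.11}$$

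Because $V$ is finite, $\ell(C_0^nx)\ne0$ for $m$-almost every $\ell$. For such $\ell$, the polynomial $p(s,\tau)=\ell(y(Rs,\tau))$ satisfies the hypotheses of Lemma 2.3 with $a=R^{-2}$ and $b=2\zeta/R$. Hence
$$\Psi_R(\ell)\ge-K\big(R^{-2}+|\zeta|\,|R|^{-1}\big), \tag{3.12}$$
with $K$ independent of $\ell$. For fixed $\ell$, as $|R|\to\infty$, we have $p_s/p\to n/s$ and $p_{ss}/p\to n(n-1)/s^2$ uniformly on $[1,2]\times[0,\tau_0]$.

If $\zeta=0$, it follows that
$$R^2\Psi_R(\ell)\to n(n-1)\tau_0\int\psi(s)s^{-2}ds\ge0.$$
By (3.12), Fatou's lemma applies, and it contradicts (3.11).

If $\zeta\ne0$, then $\operatorname{Re}\zeta\ne0$, since $\operatorname{Re}(\zeta^2)=0$. Let $|R|\to\infty$ with $R$ of the same sign as $\operatorname{Re}\zeta$. Then
$$|R|\,\Psi_R(\ell)\to2n\tau_0|\operatorname{Re}\zeta|\int\psi(s)s^{-1}ds>0.$$
Fatou's lemma gives $\liminf|R|\int\Psi_R\,dm>0$, again contradicting (3.11). So $C_0=0$.

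*Step 3: finite dimension.* Let $M$ be the module generated by $F$ and the constants. If the $\mathbb K$-linear map $C$ has at least two distinct eigenvalues, then (3.9) allows us to apply Lemma 2.5 to $M$ modulo constants. Otherwise $C\in\mathbb KI$ by Step 2, so $\mathfrak g=\mathfrak z$ and $M$ is spanned by $F$ and $1$. In both cases $\dim M<\infty$.

By Weyl's complete reducibility theorem, $M=M^{\mathfrak s}\oplus\mathfrak sM$, where $M^{\mathfrak s}$ is the space of $\mathfrak s$-invariants. The projection onto $M^{\mathfrak s}$ commutes with $\mathfrak g$ and fixes constants. So the image $F_0$ of $F$ also satisfies (3.9). The elements of $\mathfrak s$ are traceless and kill $F_0$, whence $\hat YF_0=-\operatorname{tr}Y/d$ for all $Y\in\mathfrak g$. The first two equations of (3.9) now read
$$\lambda=\frac{\operatorname{tr}A}d,\qquad\operatorname{tr}D=0. \tag{3.13}$$

*Step 4: compactness.* By (3.1) and (3.13), $\int\log\det g\,\mu(dg)=\lambda d$. By (3.7), the products of the normalized matrices $g_k/(\det g_k)^{1/d}$ therefore have exponent zero.

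The closed group generated by the support of their law contains the normalized one-parameter groups of $C$ and of both matrices $A-vD/2$. Every subgroup of finite index contains these too, as they are divisible, and so it is irreducible. By Proposition 2.4(ii), the closed group is compact. Hence it preserves an inner product, for which $Y-(\operatorname{tr}Y/d)I$ is skew-symmetric for every $Y\in\mathfrak g$.

By (3.13), $A-\lambda I$ and $D$ are skew-symmetric. Write $C=cI+S$ with $S$ skew-symmetric. The symmetric part of $D=C^2$ is $c^2I+S^2$, so $S^2=-c^2I$. Thus $C^*C=c^2I-S^2=2c^2I$, and the pair is neutral. $\Box$

We can now answer the question of the introduction.

**Theorem 3.6** *Let $(A,C)$ be irreducible. The following are equivalent.*

(i) *For some $x_0\ne0$, $\lim_{t\to\infty}t^{-1}\log|X(t)|$ exists q.s.*

(ii) *There is a constant $\lambda$ such that, for every $x_0\ne0$, $t^{-1}\log|X(t)|\to\lambda$ q.s.*

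(iii) *The pair $(A,C)$ is neutral.*

*If they fail, there are $\lambda\in\mathbb R$ and $\delta>0$ such that every $x_0\ne0$ admits scenarios satisfying (3.4) and (3.5).*

**Proof** Proposition 3.2 shows that (iii) implies (ii), which clearly implies (i). Suppose that (iii) fails. Then (H) holds, since the zero pair is neutral. By Proposition 3.5, the assumption of Proposition 3.4 is satisfied. This gives (3.4) and (3.5), and (3.5) contradicts (i). $\Box$

Condition (iii) does not involve $\underline\sigma$ or $\bar\sigma$. So an irreducible system whose exponent exists q.s. for one volatility interval, however short, has the same exponent for every interval.

**Corollary 3.7** *Let $(A,C)$ be irreducible, and consider the damped equation*
$$dX=(A-\alpha I)X\,dt+CX\,dB,\qquad X(0)=x_0\ne0.$$
*If the pair is neutral with rate $\lambda$, the solution decays exponentially q.s. for $\alpha>\lambda$ and grows exponentially q.s. for $\alpha<\lambda$. Otherwise there is a nonempty open interval of values of $\alpha$, independent of $x_0$, for which the solution decays exponentially a.s. in one scenario and grows exponentially a.s. in another.*

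**Proof** Damping multiplies the solution by $e^{-\alpha t}$. In the first case use Proposition 3.2. In the second, use (3.4) with $|\alpha-\lambda|<\delta$. $\Box$

Next we remove irreducibility. In a suitable basis, any pair $(A,C)$ is block upper triangular with irreducible diagonal pairs $(A_i,C_i)$. We call these its *factors*. By the Jordan–Hölder theorem they are unique up to order and similarity. The diagonal blocks $\Phi_t^{(i)}$ of $\Phi_t$ are their fundamental matrices.

**Theorem 3.8** *Let $A,C$ be arbitrary, and put $\Lambda=\limsup_{t\to\infty}t^{-1}\hat{\mathbb E}[\log\|\Phi_t\|]$. Then $\lim_{t\to\infty}t^{-1}\log\|\Phi_t\|$ exists q.s. if and only if some factor is neutral with rate $\Lambda$. In that case the limit is $\Lambda$ q.s.*

**Proof** Given $\varepsilon>0$, choose $T$ with $\hat{\mathbb E}[\log\|\Phi_T\|]\le(\Lambda+\varepsilon)T$. In any scenario, the conditional law of $B_{kT+\cdot}-B_{kT}$ given the past is a.s. a scenario. Hence $\log\|\Phi_{(k+1)T}\Phi_{kT}^{-1}\|$ has conditional mean at most $(\Lambda+\varepsilon)T$. Submultiplicativity, the strong law and Lemma 2.2 give
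$$\limsup_{t\to\infty}t^{-1}\log\|\Phi_t\|\le\Lambda\quad\text{q.s.} \tag{3.14}$$
A neutral factor with rate $\Lambda$ supplies the matching lower bound. This proves sufficiency.

Conversely, suppose that the limit exists q.s. Let $\lambda_i$ be the constant in (3.7) for the $i$th factor, with $\lambda_i=0$ for a zero factor. For i.i.d. block triangular matrices with $E[N(g_1)]<\infty$, the top exponent is the largest of the top exponents of the diagonal blocks [10, 14]. Thus
$$t^{-1}\log\|\Phi_t\|\to\lambda^*:=\max_i\lambda_i\quad P^*\text{-a.s.}$$

Suppose that $\lambda^*+3\varepsilon<\Lambda$ for some $\varepsilon>0$. For arbitrarily large $t$ there is a scenario $P^t$ with $E_{P^t}[\log\|\Phi_t\|]\ge(\lambda^*+3\varepsilon)t$. By (2.2) and the Cauchy–Schwarz inequality,
$$P^t\big(\log\|\Phi_t\|\ge(\lambda^*+2\varepsilon)t\big)\ge\eta>0,$$
with $\eta$ independent of $t$.

Build a scenario from independent pieces of path, drawn alternately from some $P^t$ (with length $t$) and from $P^*$. Choose the lengths so that the total length of the earlier pieces, divided by the length of the current one, tends to zero. Since $N(\Phi_t)=O(t)$, the earlier pieces have a negligible effect on $t^{-1}\log\|\Phi_t\|$ at the end of the current piece. By the second Borel–Cantelli lemma, the upper limit is a.s. at least $\lambda^*+2\varepsilon$ and the lower limit is a.s. at most $\lambda^*+\varepsilon$. This is a contradiction.

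Together with (3.14), this shows that $\lambda_i=\Lambda$ for some $i$. If that factor were not neutral, its scenario $P_+$ in (3.4) would violate (3.14). So it is neutral, and its rate is $\lambda_i=\Lambda$ by Proposition 3.2. $\Box$

**Theorem 3.9** *Let $A,C$ be arbitrary, and let $s_1(t)\ge\dots\ge s_d(t)$ be the singular values of $\Phi_t$. The limits*
$$\lim_{t\to\infty}t^{-1}\log s_j(t),\qquad j=1,\dots,d,$$
*all exist q.s. if and only if every factor is neutral. They are then the rates of the factors, each repeated according to the dimension of its factor.*

**Proof** By Lemma 2.2 it suffices to consider integer times. Recall that $\|\wedge^q\Phi_k\|=s_1(k)\cdots s_q(k)$.

For necessity we use Ruelle's deterministic theorem [20, Proposition 1.3]. It states that if $\log^+\|g_k\|=o(k)$ and all singular values of $g_k\cdots g_1$ have exponential growth rates, then $k^{-1}\log|g_k\cdots g_1x|$ converges for every $x\ne0$. If the limits in the theorem exist, this applies pathwise to each $\wedge^q\Phi_k$.

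Fix a factor, and let $e$ be the exterior product of the basis vectors belonging to the earlier blocks. Take the norm for which the basis is orthonormal. For $x\ne0$ in the $i$th block,
$$|\Phi_k^{(i)}x|=\frac{|\Phi_k(e\wedge x)|}{|\Phi_ke|}.$$
Hence $k^{-1}\log|\Phi_k^{(i)}x|$ converges q.s., and the factor is neutral by Theorem 3.6.

For sufficiency, let the factors be neutral with rates $\lambda_i$. The matrix $\wedge^q\Phi_k$ is block triangular, with diagonal blocks $\bigotimes_i\wedge^{q_i}\Phi_k^{(i)}$, where $\sum q_i=q$. By Proposition 3.2, in suitable bases each such block is $\exp(k\sum q_i\lambda_i+o(k))$ times an orthogonal matrix. Let $\gamma_q$ be the largest of the sums $\sum q_i\lambda_i$. Then $\|\wedge^q\Phi_k\|\ge e^{\gamma_qk+o(k)}$.

Now expand $\wedge^q\Phi_k$ as the product of its $k$ unit-time increments. Each block of the product is a sum of polynomially many terms. Each term has a bounded number of off-diagonal factors, which have norm at most $e^{o(k)}$ by Lemma 2.2. The remaining factors form diagonal runs, and a run over $[j,l]\subset[0,k]$ has norm at most $e^{\gamma_q(l-j)+o(k)}$, uniformly in $j,l$. Thus $k^{-1}\log\|\wedge^q\Phi_k\|\to\gamma_q$. Since $\gamma_q$ is the sum of the $q$ largest rates, counted with multiplicity, the theorem follows. $\Box$

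We end with three examples.

**Example 3.10** Irreducible neutral pairs with $C\ne0$ exist in every even dimension $d=2n$. Let $A-\lambda I$ generate the rotation of the plane spanned by $e_{2j-1},e_{2j}$ with angular velocity $j$, for $1\le j\le n$. Define $Je_{2j}=e_{2j+1}$ and $Je_{2j+1}=-e_{2j}$, with indices modulo $2n$, and put $C=c(I+J)$ with $c\ne0$.

Every $A$-invariant subspace is a sum of these planes, and $J$ links each plane to the next. So the pair is irreducible. Its exponent is $\lambda$ q.s. for every $c$, although $A$ and $C$ do not commute when $n\ge2$.

In odd dimension, neutrality forces $C=0$, and $A$ has a real eigenvector. Hence, for odd $d\ge3$, no nonzero solution of an irreducible equation (2.1) has a Lyapunov exponent q.s.

**Example 3.11** An oscillator with noisy stiffness is described by
$$A=\begin{pmatrix}0&1\\-b&-a\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\c&0\end{pmatrix},\qquad c\ne0.$$
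The only $C$-invariant line is not $A$-invariant, so the pair is irreducible. It is not neutral, since $C$ is nonzero and singular. Thus (3.4) and (3.5) hold for all real $a,b$.

**Example 3.12** The absence of a $d\langle B\rangle$ term in (2.1) is essential. Take any matrices $H,C$, and let $\gamma$ be the top exponent of the classical equation $dY=HY\,dt+CY\,dW$. Consider
$$dX=(H-\gamma I)X\,d\langle B\rangle+CX\,dB.$$
In each scenario, $B_t=W_{\langle B\rangle_t}$ for a Brownian motion $W$. Hence the fundamental matrix satisfies $\log\|\Phi_t\|=o(\langle B\rangle_t)=o(t)$ q.s., whatever $C$ is.

## §4 Conclusion

For linear equations with constant coefficients, one G-Brownian motion and no $d\langle B\rangle$ term, we have determined when the top Lyapunov exponent and the Lyapunov spectrum exist quasi surely. In the irreducible case this happens exactly for neutral pairs. For every other irreducible pair, no choice of Lyapunov function can make the quasi sure upper and lower bounds on the growth rate agree, because the gap between them is realized by actual scenarios. Equations with several driving noises are not covered, since the proof uses the fact that the Itô correction $D=C^2$ commutes with the noise matrix.
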